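# A Sharp Logarithmic Barrier for Generators Trained on Non-Even Powers of the Mini-Batch Gaussian MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-Bayesian nonparametric (semi-BNP) GAN of Fazeli-Asl, Zhang and Lin is trained on the square root of a mini-batch estimate of the squared maximum mean discrepancy (MMD). We determine how accurate a generator trained in this way can be. The kernel is a fixed sum of Gaussians, the target has a bounded density on a cube of fixed dimension, the generator's law is unrestricted, and its batch size $m$ is large.

We study the $p$-th power of the MMD with three corrections: a polynomially bounded random signed measure on the data side, a polynomially bounded nonnegative offset, and a continuous linear penalty. If $p$ is not an even integer, every local minimizer of every such expected loss lies at Wasserstein distance at least $c/\log m$ from the target, and some correction attains this order. If $p$ is even, or if the Laplace kernel is used instead, some correction gives error zero. For the semi-BNP loss itself, with a polynomially accurate data side, global minimizers have error of exact order $\log\log m/\log m$. These corrections can therefore improve it by a factor of order $\log\log m$ and no more.

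## 1 Introduction

During MMD training, a generator is represented by a batch of $m$ draws, and stochastic gradient descent acts on the expectation of a batch loss. Fazeli-Asl, Zhang and Lin (2023) compare this batch with an $N$-term draw from a Dirichlet process (DP) posterior based on $n$ observations. They use a sum of Gaussian kernels and take the square root of the squared MMD to keep gradients from vanishing. Their generalization bound (Lemma 4) tends to zero with $n$ and $N$ in well-specified models. It has no term in $m$, because its proof uses the exact law of the generator.

For the squared MMD, the effect of a finite batch is easy to remove. Once the diagonal terms are deleted, the expected loss is minimized at the target for every $m\ge2$. One might expect that a more careful correction, or a better prior, would do the same for the square root.

In this paper, we show that this is impossible for a wide class of corrections. For a fixed Gaussian sum and large $m$, the square root makes every distribution with a sufficiently rich support unstable at second order. An unrestricted generator then stays at Wasserstein distance $c/\log m$ from every bounded density, in any fixed dimension and for any amount of data. The same holds for every power of the MMD except the even integers.

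The paper is organized as follows. Section 2 recalls the loss and related work. Section 3 defines the corrected losses and states the lower bound and the matching constructions. Section 4 gives the exact rate for the semi-BNP GAN, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Previous Work

### 2.1 Mini-Batch MMD Losses

Let $\mathfrak X=[-\frac12,\frac12]^d$, a translate of the closed range of a sigmoid output layer, and let

$$k(x,y)=\sum_{t=1}^T e^{-|x-y|^2/(2\sigma_t^2)},\qquad \sigma=\min_t\sigma_t. \tag{1}$$

For a signed measure $\alpha$ on $\mathfrak X$, write $|\alpha|$ for its total variation norm, $k\alpha(y)=\int k(x,y)\,\alpha(dx)$, and $\|\alpha\|^2=\iint k\,d\alpha\,d\alpha$. Thus $\mathrm{MMD}(P,Q)=\|P-Q\|$.

Algorithm 2 of Fazeli-Asl et al. draws a new data batch, a new posterior measure $P=F_N^{pos}$ and new generator noise at each step. If $Q$ is the law of the generator, the algorithm descends

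$$L_{\rm BNP}(Q)=E\Big\|P-\frac1m\sum_{i=1}^m\delta_{Y_i}\Big\|,\qquad Y_i\overset{i.i.d.}{\sim}Q, \tag{2}$$

where the expectation is conditional on the data.

The kernel sum and the square root come from Li et al. (2015). The unbiased squared loss is used by Dziugaite et al. (2015) and analyzed by Bińkowski et al. (2018). It is known that batch losses can have the wrong minimizer (Ferro, 2014; Bellemare et al., 2017), and that distributions of small support can nearly optimize a GAN objective (Arora et al., 2017). These results do not limit the accuracy of all local minimizers, or of corrected losses.

### 2.2 Thin Minimizers of Variational Problems

Polyanskiy and Wu (2020) combine a first-order condition with complex analysis to show that the nonparametric maximum likelihood estimator of a univariate Gaussian mixture has few atoms. Han et al. (2026) treat all dimensions. Our Theorem 3 follows this pattern. A first-order argument cannot prove our main theorem, because a linear penalty can cancel the first variation.

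We use instead the fact that an interaction kernel is conditionally positive definite on the support of a minimizer, an idea that goes back to Björck (1956). The closest result known to us is due to Bilyk et al. (2021). They use this idea to show that minimizers of $\iint|\langle x,y\rangle|^p$ on a sphere have supports with empty interior unless $p$ is even. Behind both results lies the failure of fractional entrywise powers to preserve positive definiteness (Schoenberg, 1942; FitzGerald and Horn, 1977). In our problem the interaction has $m$ bodies, its second variation depends on the unknown minimizer, and we detect the instability in derivatives of order $\log m$.

## 3 Corrected Mini-Batch Losses

Fix $p>0$ and $B\ge1$. A *$B$-admissible loss of power $p$* is a functional on the probability measures on $\mathfrak X$ of the form

$$L(Q)=E\Big(\Big\|\mu-\sum_{i=1}^m\delta_{Y_i}\Big\|^2+\zeta\Big)^{p/2}+\int V\,dQ,\qquad Y_i\overset{i.i.d.}{\sim}Q. \tag{3}$$

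Here $V$ is any continuous function, $\mu$ is a random signed measure on $\mathfrak X$ with $|\mu|\le m^B$, and $\zeta\in[0,m^B]$ is a random offset. The pair $(\mu,\zeta)$ is independent of the $Y_i$. The law of $(\mu,\zeta)$ and the function $V$ may depend on $m$, on the data, and even on the true distribution.

The choice $p=1$, $\mu=mP$, $\zeta=V=0$ gives $mL_{\rm BNP}$, for any concentration parameter, any base measure on $\mathfrak X$ and any rule for $N$. Deleting the diagonal of the generator term, and adding $T/(m-1)$ to keep the statistic nonnegative, corresponds up to scale to $\mu=(m-1)P$ and $\zeta=(m-1)\|P\|^2$. For $p=2$ this second loss equals $m(m-1)\|Q-EP\|^2$ plus a constant, so it recovers $EP$ exactly.

We call $Q$ a *local minimizer* if it minimizes $L$ in a total variation neighbourhood. This includes local minimizers for the weak topology and global minimizers, which exist by weak compactness. Let $W_1$ be the 1-Wasserstein distance, and let $\mathcal F_\Lambda$ be the set of distributions on $\mathfrak X$ with density at most $\Lambda$. For $S\subset\mathfrak X$, let $S^r$ be the set of points of $\mathfrak X$ within distance $r$ of $S$.

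**Theorem 1.** *Let $k$ be given by (1), and suppose that $p>0$ is not an even integer. There are $c,C,m_0>0$, depending only on $(d,k,p,B,\Lambda)$, with the following property. Let $m\ge m_0$, let $Q$ be a local minimizer of a $B$-admissible loss of power $p$, let $S$ be its support, and let $F\in\mathcal F_\Lambda$. Then,*

*i. $W_1(Q,F)\ge c/\log m$;*

*ii. if $W_1(Q,F)\le(\log m)^{-1/2}$, then $\mathrm{vol}(S^r)\le C\big(r\log m+(\log m)^{-1/8}\big)$ for all $r\ge0$.*

Part (ii) describes a loss of diversity. A local minimizer that approximates $F$ this well has a support of vanishing volume, so its total variation distance from $F$ tends to one.

The next theorem shows that the rate is sharp, and that the conclusion depends on both the power and the kernel.

**Theorem 2.** *Let $F$ be any distribution on $\mathfrak X$ and $P$ any random probability measure on $\mathfrak X$. Put $\mu=mP$ and $\zeta=m^5$. In each case below, for $m\ge m_0(d,k,p)$, there is a continuous $V$, depending on $F$, such that (3) has a unique global minimizer $Q$, and*

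*i. $Q=F$, if $k$ is given by (1) and $p$ is an even integer;*

*ii. $Q=F$, if $k(x,y)=e^{-|x-y|/\sigma}$ and $p>0$;*

*iii. $W_1(Q,F)\le C(d,k,p)/\log m$, if $k$ is given by (1) and $p>0$.*

Hence, for the kernel (1), $B\ge5$ and each $F\in\mathcal F_\Lambda$, the best error of an admissible loss at large $m$ is zero when $p$ is even and has exact order $1/\log m$ otherwise.

## 4 The Exact Rate of the Semi-BNP GAN

The uncorrected loss falls short of the barrier by a factor of order $\log\log m$.

**Theorem 3.** *Let $k$ be given by (1), let $P$ be any random probability measure on $\mathfrak X$, and let $F\in\mathcal F_\Lambda$. Then,*

*i. for $m\ge m_0(d,k,\Lambda)$, every local minimizer $Q$ of (2) satisfies*
$$W_1(Q,F)\ge c(d,k,\Lambda)\,\frac{\log\log m}{\log m};$$

*ii. if $E\|P-F\|\le m^{-\gamma}$ for some $\gamma\in(0,\frac12]$ and $m\ge m_0(d,k,\gamma)$, every global minimizer $Q$ of (2) satisfies*
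$$W_1(Q,F)\le C(d,k,\gamma)\,\frac{\log\log m}{\log m}.$$

Consider i.i.d. data and DP concentration zero, as used for GAN training by Fazeli-Asl et al. The condition in (ii) then holds with probability tending to one if $n$, $N$ and the data batch size are at least $m^{3\gamma}$. Part (i) needs no such condition. In particular, for fixed large $m$, the minimizers of (2) remain inconsistent as $n,N\to\infty$.

## 5 Conclusion

With a fixed Gaussian sum, an admissible square-root loss needs a batch of size $\exp(c/\varepsilon)$ to reach Wasserstein accuracy $\varepsilon$. The unbiased squared loss has no batch error even at $m=2$. No choice of the DP prior closes this gap.

Our results concern the expected objective over unrestricted generator laws. A constrained network or early stopping may avoid its minimizers, especially since the unstable direction we construct is very shallow. We do not cover shrinking bandwidths, learned kernels or nonlinear penalties, and we have not tracked the dependence on $d$. We also leave open whether the minimizers are exactly finitely supported.

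## References

- S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang (2017). Generalization and equilibrium in generative adversarial nets (GANs). *ICML*.
- M. Bellemare et al. (2017). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
- D. Bilyk, A. Glazyrin, R. Matzke, J. Park and O. Vlasiuk (2021). Energy on spheres and discreteness of minimizing measures. *J. Funct. Anal.* 280.
- M. Bińkowski, D. J. Sutherland, M. Arbel and A. Gretton (2018). Demystifying MMD GANs. *ICLR*.
- G. Björck (1956). Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.* 3.
- Yu. Brudnyi and M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- G. K. Dziugaite, D. Roy and Z. Ghahramani (2015). Training generative neural networks via maximum mean discrepancy optimization. *UAI*.
- F. Fazeli-Asl, M. M. Zhang and L. Lin (2023). A semi-Bayesian nonparametric estimator of the maximum mean discrepancy measure. arXiv:2303.02637.
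- C. Ferro (2014). Fair scores for ensemble forecasts. *Q. J. R. Meteorol. Soc.* 140.
- C. FitzGerald and R. Horn (1977). On fractional Hadamard powers of positive definite matrices. *J. Math. Anal. Appl.* 61.
- Y. Han, Y. Shen and Y. Wu (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
- W. Kong and G. Valiant (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- Y. Li, K. Swersky and R. Zemel (2015). Generative moment matching networks. *ICML*.
- Y. Polyanskiy and Y. Wu (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
- I. J. Schoenberg (1942). Positive definite functions on spheres. *Duke Math. J.* 9.
- R. Wongkew (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159.

# Supplementary Material

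## A Technical Proofs

Throughout, $m$ is large, $q=p/2$ and $\kappa=\log m/\log\log m$, so that $e^{C\kappa}=m^{o(1)}$. Constants may change from line to line. For a kernel $K$, put $K[\nu]=\iint K\,d\nu\,d\nu$.

Let $\Delta(R)=\{z\in\mathbb C^d:\max_i|z_i|\le R\}$ and $|f|_R=\max_{\Delta(R)}|f|$. We extend (1) to an entire function. If $f$ is holomorphic near $\Delta(R)$ and $f_D$ is its Taylor polynomial of degree $D$ at zero, Cauchy's estimates give

$$|f-f_D|_\rho\le2^d(2\rho/R)^D|f|_R\qquad(\rho\le R/2). \tag{4}$$

Note that $\mathfrak X\subset\Delta(1/2)$.

### A.1 Auxiliary Results

**Lemma 4.** *Let $u$ be a real polynomial of degree at most $D$, where $D\ge1$, with $\max_{\mathfrak X}|u|=1$. There is $C=C(d)$ such that*

*i. the absolute values of the coefficients of $u$ sum to at most $C^D$;*

*ii. if $|u|\le\eta^D$ on $S\subset\mathfrak X$, then $\mathrm{vol}(S^r)\le C(\eta+Dr)$.*

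*Proof.* Part (i) is Markov's classical coefficient bound, applied in each variable.

For (ii), assume $\eta<1$ and $Dr\le1$, and let $A=\{x\in\mathfrak X:|u|\le\eta^D\}$. The inequality of Brudnyi and Ganzburg (1973) states that $\max_{\mathfrak X}|u|\le(4d/\mathrm{vol}A)^D\sup_A|u|$. Hence $\mathrm{vol}A\le4d\eta$. By convexity of $\mathfrak X$, every point of $A^r\setminus A$ lies within $r$ of $\mathfrak X\cap\{u=\pm\eta^D\}$. By Wongkew (1993), the $r$-neighbourhood of the zero set, in a fixed ball, of a nonzero polynomial of degree at most $D$ has volume at most $C\sum_{i=1}^d(Dr)^i$. This proves (ii). ∎

Let $g(z)=\exp(-\sum_iz_i^2/(2\sigma^2))$. The narrowest term of (1) equals $g(x)g(y)\sum_\iota x^\iota y^\iota/(\sigma^{2|\iota|}\iota!)$, where $\iota$ runs over multi-indices. The other terms are positive definite, so

$$\Big|\int x^\iota g\,d\alpha\Big|\le\sigma^{|\iota|}\sqrt{\iota!}\,\|\alpha\|. \tag{5}$$

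**Lemma 5.** *There is $C=C(d,k,B)$ such that, if $|\alpha|\le2m^B$ and $f$ is holomorphic near $\Delta(C\sqrt\kappa)$, then*

$$\Big|\int f\,d\alpha\Big|\le e^{C\kappa}\,|f|_{C\sqrt\kappa}\,(1+\|\alpha\|). \tag{6}$$

*In particular, uniformly for $z\in\mathbb C^d$ with $|z|=O(\sqrt{\log m})$,*

$$|k\alpha(z)|\le m^{o(1)}e^{|z|^2/(2\sigma^2)}(1+\|\alpha\|). \tag{7}$$

*Proof.* Take $D=\lceil(2B+2)\kappa\rceil$ and $h=f/g$. Then $|h|_{\sqrt D}\le C^D|f|_{\sqrt D}$, and the Taylor coefficients of $h$ satisfy $|h_\iota|\le D^{-|\iota|/2}|h|_{\sqrt D}$. For $|\iota|\le D$ we have $\sqrt{\iota!}\le D^{|\iota|/2}$, so (5) gives $|\int h_Dg\,d\alpha|\le C^D|h|_{\sqrt D}\|\alpha\|$. By (4), the remainder contributes at most $2^dD^{-D/2}|\alpha|\,|h|_{\sqrt D}$. Since $D^{-D/2}=m^{-B-1+o(1)}$, this proves (6).

For (7), take $f=k(\cdot,z)$. Use $|k(w,z)|\le Te^{|w-z|^2/(2\sigma^2)}$ and $\sqrt{\kappa\log m}=o(\log m)$. ∎

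The next lemma keeps the batch statistic away from the singularity of the power function. Its proof is Esseen's characteristic function argument.

**Lemma 6.** *Suppose that $W_1(Q,F)\le(\log m)^{-1/2}$ for some $F\in\mathcal F_\Lambda$. Let $\alpha=\mu-\sum_{i\le m'}\delta_{Y_i}$, with $\mu$ and $Y_i$ as in (3) and $m'\in\{m-1,m-2\}$. Then*
$$\Pr(\|\alpha\|<m^{1/4})\le m^{-(\log\log m)^2/7}.$$

*Proof.* Let $I=\lceil(\log\log m)^2\rceil$ and $\mathbf e(x)=(x_1,x_1^2,\dots,x_1^I)$, so that $|\mathbf e|\le1$ on $\mathfrak X$. For a unit vector $t$, put $u=t\cdot\mathbf e-\int t\cdot\mathbf e\,dQ$. Lemma 4(i) gives $\max_{\mathfrak X}|u|\ge C^{-I}$. Let $A=\{|u|\le\eta^I\max_{\mathfrak X}|u|\}$ and $r=(\log m)^{-1/4}$. For a small constant $\eta$, Lemma 4(ii) gives
$$Q(A)\le F(A^r)+W_1(Q,F)/r\le\tfrac12.$$
Hence $\mathrm{Var}_Q(t\cdot\mathbf e)\ge v$ for all unit $t$, where $v=m^{-o(1)}$.

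Let $\chi$ be the characteristic function of $\mathbf e(Y_1)$. Since $\cos x\le1-x^2/4$ on $[-2,2]$, symmetrization gives $|\chi(t)|\le e^{-v|t|^2/4}$ for $|t|\le1$.

Put $X=\int\mathbf e\,d\alpha$ and $\rho=m^{1/3}$. By (6), $\|\alpha\|<m^{1/4}$ implies $|X|\le\rho$. Let $\xi$ be an independent standard normal vector in $\mathbb R^I$. Conditioning on $\mu$, we obtain
$$\Pr(|X|\le\rho)\le2Ee^{-|X|^2/(2\rho^2)}\le2E|\chi(\xi/\rho)|^{m'}\le2\Big(1+\frac{m'v}{2\rho^2}\Big)^{-I/2}+2\Pr(|\xi|>\rho).$$
The right side is at most $m^{-I/7}$. ∎

**Lemma 7.** *Let $\lambda$ be concave on $[0,\infty)$ with slopes in $[\frac12,b]$, where $b<\infty$. There are infinitely many integers $j$ of each parity such that, for some $\tau>0$, $j$ is the unique maximizer of $\tau\log x-\lambda(x)$ over $x\in\{\frac12,1,\frac32,\dots\}$.*

*Proof.* Consider the lower convex hull of the points $(\log x,\lambda(x))$. Its edges have positive slopes, and it has infinitely many corners because $\lambda(x)/\log x\to\infty$. Each corner is the unique maximizer for some $\tau>0$.

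Put $\delta(x)=\lambda(x+\frac12)-\lambda(x)$ and $\omega(x)=\log(1+\frac1{2x})$. Let $x_1<x_2$ be consecutive corners, joined by an edge of slope $\tau$. All points lie on or above the line through this edge. Hence $\delta(x_1)\ge\tau\omega(x_1)$ and $\delta(x_2-\frac12)\le\tau\omega(x_2-\frac12)$, which gives
$$\sum_{x_1<x<x_2}\log\frac{\omega(x-\frac12)}{\omega(x)}=\log\frac{\omega(x_1)}{\omega(x_2-\frac12)}\le\log\frac{\delta(x_1)}{\delta(x_2-\frac12)}.$$
The function $\delta$ is nonincreasing with values in $[\frac14,\frac b2]$, so the right sides sum over all edges to at most $\log(2b)$. The summand on the left is asymptotic to $1/(2x)$. Thus the reciprocals of the non-corners have a finite sum, and the non-corners cannot include all large integers of one parity. ∎

Finally, we record the variations of (3). Define the continuous functions
$$\phi_Q(y)=E\Big(\Big\|\mu-\sum_{i\le m-1}\delta_{Y_i}-\delta_y\Big\|^2+\zeta\Big)^q,\qquad\Psi_Q(y,y')=E\,\big(Z+U(y,y')\big)^q,$$
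where
$$\alpha=\mu-\sum_{i\le m-2}\delta_{Y_i},\qquad Z=\|\alpha\|^2+2k(0,0)+\zeta,\qquad U(y,y')=2k(y,y')-2k\alpha(y)-2k\alpha(y').$$
Thus $Z+U=\|\alpha-\delta_y-\delta_{y'}\|^2+\zeta$. For $\nu$ of total mass zero, $L(Q+t\nu)$ is a polynomial in $t$, and at $t=0$,

$$\frac{d}{dt}L=\int(m\phi_Q+V)\,d\nu,\qquad\frac{d^2}{dt^2}L=m(m-1)\Psi_Q[\nu]. \tag{8}$$

Let $Q$ be a local minimizer with support $S$. If $\nu$ has mass zero and a bounded density with respect to $Q$, both signs of $t$ are feasible. The first derivative then vanishes and the second is nonnegative. Every mass-zero measure on $S$ is a weak limit of such measures with bounded total variation. Therefore

$$m\phi_Q+V\text{ is constant on }S,\qquad\Psi_Q[\nu]\ge0\text{ for every mass-zero }\nu\text{ on }S. \tag{9}$$

### A.2 Proof of Theorem 1

Part (i) follows from (ii). Indeed, we may assume $W_1(Q,F)\le(\log m)^{-1/2}$. For $r=c/\log m$ with $c$ small, (ii) gives $F(S^r)\le\frac12$, and so $W_1(Q,F)\ge r/2$.

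If (ii) were false, there would be a sequence of counterexamples with $m\to\infty$ and $C\to\infty$. It thus suffices to show that every sequence of instances with $m\to\infty$ has a subsequence along which (ii) holds with a fixed constant. We find a negative Taylor coefficient of the analytic part of $\Psi_Q$, and then show that a rich support would detect it.

**Step 1: the analytic part.** Let $\mathcal G=\{\|\alpha\|\ge m^{1/4}\}$ and $\Psi_0=E[(Z+U)^q;\mathcal G]$. On $\mathcal G$ we have $m^{1/2}\le Z\le m^{3B}$. Set $R_0^2=\sigma^2\log m/(8d)$. For $z,z'\in\Delta(R_0)$, we have $|k(z,z')|\le Tm^{1/4}$, and (7) gives $|k\alpha(z)|\le m^{1/16+o(1)}\sqrt Z$. Hence $|U|/Z\le m^{-1/8}$ there.

It follows that $\Psi_0$ is holomorphic near $\Delta(R_0)^2$ and bounded on it by $m^C$. Moreover, for each fixed $J$,

$$\Psi_0=\sum_{i<J}\binom qiE[Z^{q-i}U^i;\mathcal G]+O(m^{3Bq-J/8})\quad\text{on }\Delta(R_0)^2. \tag{10}$$

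**Step 2: the order of the derivative.** Define $\lambda_m$ on $[0,\infty)$ by $E[Z^{q-x};\mathcal G]=m^{-\lambda_m(x)}$. It is concave by Hölder's inequality, and its slopes lie in $[\frac12,3B]$. The values $\lambda_m(0)$ are bounded, since $\Pr(\mathcal G)\to1$ by Lemma 6. Pass to a subsequence along which $\lambda_m$ converges pointwise to a function $\lambda$.

Because $q$ is not an integer, $\binom qj$ is nonzero and alternates in sign for $j>q$. Lemma 7 therefore provides an integer $j$ and a number $\tau>0$ such that

$$\binom qj<0,\qquad\theta:=\tau\log j-\lambda(j)>\tau\log x-\lambda(x)\quad\text{for all }x\in\{\tfrac12,1,\dots\}\setminus\{j\}. \tag{11}$$

Put $s=\lfloor\tau\log m\rfloor$ and $\Gamma=(2e/(s\sigma^2))^s$. Since $R_0^2/s$ tends to a positive constant,

$$m^{-C}\le\Gamma R_0^{2s}\le m^C. \tag{12}$$

**Step 3: a negative coefficient.** Let $\langle f\rangle$ be the Taylor coefficient of $z_1^s(z_1')^s$ in $f(z,z')$. It depends only on the restriction of $f$ to the first coordinate of each argument.

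On that restriction, $k^j$ is a sum of $T^j$ functions $e^{-v(z_1-z_1')^2/2}$ with $0<v\le j/\sigma^2$, and at least one has $v=j/\sigma^2$. Each has the positive coefficient $\binom{2s}s(v/2)^s/s!$. Stirling's formula gives $\langle k^j\rangle=\Gamma j^sm^{o(1)}$.

Expanding $U^i$ writes the sum in (10) as a fixed linear combination of the functions
$$f_{l,b}=E\big[Z^{q-l-b}\,k(z,z')^l\,(k\alpha(z)+k\alpha(z'))^b;\mathcal G\big],\qquad l+b<J.$$
For $J>j$, the function $f_{j,0}$ has the negative weight $2^j\binom qj$, and $\langle f_{j,0}\rangle=\Gamma m^{\theta+o(1)}$. The constant $f_{0,0}$ contributes nothing.

For any other pair $(l,b)$, put $x=l+b/4$ and $R^2=s\sigma^2/(2x)$. On the torus $|z_1|=|z_1'|=R$, with the other coordinates zero, we have
$$|k|\le Te^{2R^2/\sigma^2},\qquad|k\alpha|\le m^{o(1)}e^{R^2/(2\sigma^2)}\sqrt Z,$$
the second bound coming from (7). Cauchy's estimate yields
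$$|\langle f_{l,b}\rangle|\le m^{o(1)}\,E[Z^{q-l-b/2};\mathcal G]\,e^{2xR^2/\sigma^2}R^{-2s}=\Gamma\,m^{\tau\log(l+b/4)-\lambda(l+b/2)+o(1)}.$$
The limiting exponent is strictly below $\theta$. For $b=0$ this is (11). For $b\ge1$ it follows from (11) and $l+b/4<l+b/2$.

The remainder in (10) contributes $O(m^{3Bq-J/8}R_0^{-2s})$. By (12), this is $O(\Gamma m^{\theta-1})$ once $J$ is a large enough constant. There are finitely many pairs $(l,b)$, so $f_{j,0}$ dominates, and

$$\langle\Psi_0\rangle\le-m^{-C}R_0^{-2s}. \tag{13}$$

**Step 4: transfer to the support.** Suppose that every real polynomial $u$ of degree at most $2s$ satisfies

$$\max_{\mathfrak X}|u|\le R_0^{s/2}\max_S|u|. \tag{14}$$

Let $\mathcal Tf$ be the coefficient of $z_1^s$ in $f$. By Lemma 4(i) and the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $S$, with $|\nu|\le C^sR_0^{s/2}$, that represents $\mathcal T$ on these polynomials. It has mass zero because $\mathcal T1=0$.

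For $f$ holomorphic near $\Delta(R_0)$, Cauchy's estimate and (4) give
$$|\mathcal Tf|\le R_0^{-s}|f|_{R_0},\qquad\Big|\int f\,d\nu-\mathcal Tf\Big|\le2^d|\nu|R_0^{-2s}|f|_{R_0}\le\epsilon_mR_0^{-s}|f|_{R_0}.$$
Here $\epsilon_m=C^sR_0^{-s/2}$ decays faster than every power of $m$. Applying these bounds in each argument of $\Psi_0$, we find
$$|\Psi_0[\nu]-\langle\Psi_0\rangle|\le3\epsilon_m\,m^CR_0^{-2s}.$$

Next, $|(\Psi_Q-\Psi_0)[\nu]|\le m^C|\nu|^2\Pr(\mathcal G^c)$. Since $|\nu|^2R_0^{2s}\le m^{C\log\log m}$, Lemma 6 shows that this error is also $R_0^{-2s}$ times a quantity that decays faster than every power of $m$. Together with (13), this gives $\Psi_Q[\nu]<0$, which contradicts (9).

Thus (14) fails. Some polynomial of degree at most $2s$ has maximum modulus one on $\mathfrak X$ and modulus at most $(R_0^{-1/4})^{2s}$ on $S$. Since $R_0^{-1/4}\le C(\log m)^{-1/8}$, Lemma 4(ii) gives (ii). ∎

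### A.3 Proof of Theorem 2

Let $L_0$ be the loss (3) with $V=0$. Here $Z\ge m^5$ and $|\alpha|\le2m$, so $\|\alpha\|/\sqrt Z\le1/m$.

**Parts (i) and (ii).** We show that $(Z+U)^q[\nu]>0$ for every nonzero $\nu$ of mass zero. By (8), $L_0$ is then strictly convex. The choice $V=-m\phi_F$ makes $F$ a critical point of the loss, and hence its unique minimizer.

Put $t_i^2=Z^{-i}k^i[\nu]$ with $t_i\ge0$. Then $t_0=0$, and $t_1>0$ because both kernels have positive spectral densities. The function $(U/Z)^i$ is a sum of $3^i$ terms
$$\pm2^iZ^{-i}\,k(y,y')^l\,k\alpha(y)^b\,k\alpha(y')^{b'},\qquad l+b+b'=i.$$
The kernel $\|\alpha\|^2k(y,y')-k\alpha(y)k\alpha(y')$ is positive semidefinite. By the Cauchy–Schwarz inequality for $k^l$ and the Schur product theorem, the value of such a term at $\nu$ has modulus at most

$$2^im^{-(b+b')}\,t_{l+b}\,t_{l+b'}. \tag{15}$$

The term with $b=b'=0$ has the value $2^it_i^2$.

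If $q$ is an integer, it follows that
$$Z^{-q}(Z+U)^q[\nu]\ge\sum_{i=1}^q\binom qi2^it_i^2-\frac Cm\sum_{i=1}^qt_i^2>0.$$
This proves (i).

The spectral density of $e^{-v|x|}$ is a dimensional constant times $v(v^2+|\omega|^2)^{-(d+1)/2}$. For the Laplace kernel, therefore, $2k-k^2$ is positive semidefinite. The Schur product theorem gives $k^i[\nu]\le2^{i-1}k[\nu]$, and so $t_i\le m^{-(i-1)}t_1$ for $i\ge1$. The bound (15) is then at most $2^im^{-(2i-2)}t_1^2$. The binomial series converges uniformly and $U[\nu]=2\|\nu\|^2$, so
$$Z^{-q}(Z+U)^q[\nu]\ge\Big(2q-C\sum_{i\ge2}6^im^{-(2i-2)}\Big)t_1^2>0.$$
This proves (ii).

**Part (iii).** Let $s=\lfloor c\log m\rfloor$, with $c$ small. Divide $\mathfrak X$ into $s^d$ equal cubes, and let $\Xi$ be the grid of their centres. We claim that, for every signed measure $\nu$ on $\Xi$ and every $f$ holomorphic near $\Delta(\sqrt s)$,

$$\Big|\int f\,d\nu\Big|\le C^s|f|_{\sqrt s}\,\|\nu\|. \tag{16}$$

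On $\Xi$, the function $f/g$ equals its tensor Newton interpolant $\sum_\iota h_\iota\pi_\iota$, where $\iota\in\{0,\dots,s-1\}^d$ and $\pi_\iota$ is the Newton basis. Cauchy's formula for divided differences gives $|h_\iota|\le C^ss^{-|\iota|/2}|f|_{\sqrt s}$. The polynomial $\pi_\iota$ contains only monomials dividing $x^\iota$, and the absolute values of its coefficients sum to at most $2^{|\iota|}$. By (5), $|\int\pi_\iota g\,d\nu|\le C^ss^{|\iota|/2}\|\nu\|$. Summing over $\iota$ proves (16).

On $\Delta(\sqrt s)^2$ we have $|U|\le C^sm$. For small $c$, we can therefore write
$$(Z+U)^q=Z^q+qZ^{q-1}(U+\mathcal R),\qquad|\mathcal R|\le C|U|^2/Z\le C^sm^{-3},$$
with $\mathcal R$ holomorphic. Applying (16) in each argument gives $|\mathcal R[\nu]|\le C^sm^{-3}\|\nu\|^2\le\|\nu\|^2$, again for small $c$. For mass-zero $\nu$ we have $U[\nu]=2\|\nu\|^2$. Hence $L_0$ is strictly convex on the distributions on $\Xi$.

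Let $F_\Xi$ be the image of $F$ under rounding to the grid, so that $W_1(F_\Xi,F)\le\sqrt d/s$. Among the distributions on $\Xi$, the functional $L_0(Q)-m\int\phi_{F_\Xi}\,dQ$ has the unique minimizer $F_\Xi$. This functional is Lipschitz for $W_1$ on all distributions on $\mathfrak X$, because its integrand is uniformly Lipschitz in each $Y_i$. Choose $\Theta$ larger than its Lipschitz constant, and set
$$V=-m\phi_{F_\Xi}+\Theta\,\mathrm{dist}(\cdot,\Xi).$$
Rounding strictly lowers the resulting loss for every $Q$ not carried by $\Xi$. Thus $F_\Xi$ is the unique global minimizer. ∎

### A.4 Proof of Theorem 3

**Part (i).** We may assume $W_1(Q,F)\le(\log m)^{-1/2}$. In this proof, put
$$\alpha=mP-\sum_{i<m}\delta_{Y_i},\qquad Z=\|\alpha\|^2+T,\qquad\mathcal G=\{\|\alpha\|\ge m^{1/4}\}.$$
Let $w=E[Z^{-1/2};\mathcal G]$, so that $w\ge c/m$, and define
$$\Phi(z)=w^{-1}E\big[\sqrt Z-\sqrt{Z-2k\alpha(z)};\,\mathcal G\big].$$
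By (9), $E\sqrt{Z-2k\alpha}$ is constant on $S$. By Lemma 6, the oscillation of $\Phi$ on $S$ therefore decays faster than every power of $m$.

The function $1-\sqrt{1-x}-x/2$ is nonnegative for real $x\le1$, and has modulus at most $|x|^2/2$ on the unit disc. Hence
$$\Phi=k\beta+h,\qquad\beta=w^{-1}E[Z^{-1/2}\alpha;\mathcal G].$$
Here $\beta$ has mass one, $|\beta|\le2m$, and $h\ge0$ on $\mathbb R^d$. In particular,

$$\int_{\mathbb R^d}\Phi\ge\int_{\mathbb R^d}k(0,y)\,dy>0. \tag{17}$$

Applying (6) to $k(\cdot,z)$ gives

$$\frac{|k\alpha(z)|}{1+\|\alpha\|}\le e^{C(\kappa+|z|^2)}\quad(z\in\mathbb C^d),\qquad\frac{|k\alpha(y)|}{1+\|\alpha\|}\le e^{C\kappa-c|y|^2}\quad(y\in\mathbb R^d), \tag{18}$$

and likewise for $\beta$. On $\mathcal G$, the inequality $2|k\alpha|\le Z$ holds at all real points, and it holds strictly for complex $|z|=O(\sqrt\kappa)$. So $\Phi$ is holomorphic on the latter region. On both regions $|h|\le2\sup_{\mathcal G}|k\alpha|^2/Z$, and so $|h|$ is bounded there by the right sides of (18), with new constants.

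We claim that, for some constant $K\ge1$,

$$\max_{\mathfrak X}|\Phi-\Phi(0)|>m^{-K}. \tag{19}$$

Suppose that (19) fails. The constants below do not depend on $K$. Since $|\Phi(0)|\le\sqrt T\|\beta\|+2T$, the bound (6) gives
$$\|\beta\|^2=\int(\Phi-h)\,d\beta\le|\Phi(0)|+2+\Big|\int h\,d\beta\Big|\le e^{C\kappa}(1+\|\beta\|).$$
Thus $\|\beta\|\le e^{C\kappa}$, and $|\Phi|$ is also bounded by the right sides of (18) on the two regions. Choose $\rho=C_1\sqrt\kappa$ so large that $|\Phi(y)|\le e^{-\kappa}$ for real $|y|\ge\rho$ and $\int_{|y|\ge\rho}|\Phi|\to0$.

Let $u$ be the Taylor polynomial of $\Phi-\Phi(0)$ of degree $D=\lceil C_2\kappa\rceil$, and take $K=C_2$. Then $m^{-K}\le D^{-D/2}$. Applying (4) with $R=\sqrt D$ gives $\max_{\mathfrak X}|u|\le(C/\sqrt D)^D$, where $C$ does not depend on $C_2$. Lemma 4(i) and a second use of (4) give
$$|\Phi-\Phi(0)|_\rho\le(C\rho/\sqrt D)^D\le e^{-\kappa},$$
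provided that $C_2$ is large in terms of $C_1$. Evaluating at a real point of norm $\rho$ shows that $|\Phi(0)|\le2e^{-\kappa}$. Hence $\int_{\mathbb R^d}|\Phi|\to0$, which contradicts (17). This proves (19).

For $|z|=O(\sqrt\kappa)$ we always have $|\Phi(z)|\le m^{1+o(1)}$. By (4), the Taylor polynomial of degree $D'=\lceil(2K+6)\kappa\rceil$ approximates $\Phi$ on $\mathfrak X$ within $m^{-K-1}$. After subtracting a constant, we obtain a polynomial of modulus at most $2m^{-K-1}$ on $S$. By (19), its maximum modulus on $\mathfrak X$ is at least $m^{-K}/3$. Lemma 4(ii) now gives
$$\mathrm{vol}(S^r)\le C\big((6/m)^{1/D'}+D'r\big)\le o(1)+C\kappa r.$$
For $r=c/\kappa$ with $c$ small, $F(S^r)\le\frac12$, and so $W_1(Q,F)\ge r/2$.

**Part (ii).** We use the standard passage from moments to $W_1$, as in Kong and Valiant (2017). By Jensen's inequality and the optimality of $Q$,
$$\|Q-F\|\le L_{\rm BNP}(Q)+m^{-\gamma}\le L_{\rm BNP}(F)+m^{-\gamma}\le2m^{-\gamma}+\sqrt{T/m}.$$
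Let $f$ be 1-Lipschitz with $f(0)=0$. Then $f/g$ is bounded and Lipschitz on $\mathfrak X$, with constants depending only on $d$ and $\sigma$. Jackson's theorem gives a polynomial $u$ of degree at most $D$ with $|f/g-u|\le C/D$ on $\mathfrak X$. By Lemma 4(i) and (5),
$$\Big|\int f\,d(Q-F)\Big|\le\frac CD+C^DD^{D/2}\|Q-F\|.$$
For $D=\lfloor\gamma\kappa\rfloor$, the second term is at most $m^{-\gamma/2+o(1)}$. Taking the supremum over $f$ gives $W_1(Q,F)\le C/\kappa$. ∎
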